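# An Algorithm for Locating New Plants at Near-Minimum Cost Without Exceeding the Investment Fund

Claude

*Autonomous unpublished manuscript*

*A randomized algorithm is given for Altăr's investment model with metric transportation costs and integer capacities and demands. It places r new plants beside any number of existing ones and respects all capacities and the investment fund exactly. With probability at least 1/2 its cost is at most 3+ε times the optimum, and at most 1+ε times the optimum in the plane. The running time is a function of r and ε multiplied by a fixed polynomial in the input length and the total demand.*

Altăr (1) asked how a limited fund should be divided between enlarging the existing plants of an industry and building r new ones. His algorithm finds the best outputs and deliveries once the new plants have been chosen. To choose them from p designs, he examines all $\binom pr$ combinations.

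This paper concerns the choice itself. We remove r from the exponent of the running time, at the price of a constant factor in the cost. No constraint is relaxed, and the number of existing plants is unrestricted.

One special case is the capacitated k-median problem with outliers. For it we obtain the factor 3+ε in time f(k,ε) times a polynomial, whatever the number of outliers. The earlier algorithm with this factor is exponential in that number.

The first part states the model and reviews earlier work. The second gives the algorithm and its proof, and shows that the dependence on the total demand cannot be removed unless FPT = W[1]. The third contains a small example.

## 1. SETTING THE PROBLEM

We are given users j, a set O of existing centres, and sites, each with a list of design variants. As in (1), a possible expansion counts as a separate existing centre. The index i denotes an existing centre or a variant. The data are:

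- $b_j$ — the demand of user j, with total $Q=\sum b_j$;
- $a_i^-,\ a_i$ — the least and greatest permitted output;
- $c_i,\ e_i$ — the production cost and the investment per unit of output;
- $h_i,\ g_i$ — the fixed cost and fixed investment of a variant;
- $t_{ij}$ — the unit transportation cost;
- $I$ — the investment fund.

All data are nonnegative rationals, of total binary length L. Demands and output bounds are integers, and we may assume $a_i\le Q$. We assume that t is a metric on the locations. Several objects may share a location.

One must choose a set F and deliveries $x_{ij}$, for $i\in O\cup F$, so that

$$F \text{ consists of } r \text{ variants at } r \text{ different sites},\tag{1.1}$$

$$a_i^-\le X_i=\sum_j x_{ij}\le a_i,\qquad \sum_i x_{ij}=b_j,\qquad x_{ij}\ge0,\tag{1.2}$$

$$\sum_i e_iX_i+\sum_{i\in F}g_i\le I,\tag{1.3}$$

$$\sum_{i,j}(c_i+t_{ij})x_{ij}+\sum_{i\in F}h_i=Z\ (\min).\tag{1.4}$$

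Altăr's model is the case $a_i^-=g_i=h_i=0$, with his efficiency charge $Ee_i$ included in $c_i$. For fixed F the model is a linear program.

Without the existing centres, the production costs and the fund, Altăr's model is the capacitated k-median problem with k = r. Adamczyk et al. (2) obtained the factor 7+ε for it in time f(r,ε) times a polynomial. Cohen-Addad and Li (3) obtained 3+ε, and 1+ε in Euclidean space. Under the hypothesis Gap-ETH, no factor below 1+2/e is possible in such time for general metrics, even without capacities (4). The recent polynomial algorithms (5, 6) exceed the capacities or the number of plants.

Dabas, Gupta and Inamdar (7) allow m users to remain unserved. They obtain 3+ε in time exponential in r and m. We know of no earlier constant factor for (1.1)–(1.4) in the running time considered here.

The method of (3) locates each optimal plant roughly and then takes the largest plant nearby. The fund obstructs both steps. A plant may be worth building only because it saves investment, so transportation costs need not reveal where it is. A larger plant may also be unaffordable.

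We use several known ideas: random colouring (8), routing through portals (9), ball selection by a random order with telescoping volume ratios (10, 11), and nearby reference points (3, 4). The main new step is Theorem 2.1, which lets the new plants share the capacity of the existing centres with no excess of investment.

The result is theoretical, since our function f is very large. We do not determine the best factor for general metrics, which under Gap-ETH lies between 1+2/e and 3.

## 2. COMPUTATION ALGORITHM

Let $0<\varepsilon\le1$ be rational. Put $\eta=\varepsilon/(200r)$ and fix an integer $\Lambda\ge4\exp(2/\eta)$. The letter f denotes quantities bounded in terms of r and the accuracy alone. Every "polynomial" has an absolute degree. To *guess* a value means to try all its possibilities.

Give every user, existing centre and variant its own point. Let V be the set of these N points. Put $c_j=0$ for users, and then add a small $\xi>0$ to every $c_v$ and every $h_i$. This raises the cost of every plan by $\xi(2Q+r)$.

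For each F, the original optimum is either zero or at least $2^{-\mathrm{poly}(L)}$. We may therefore take $\xi=\varepsilon2^{-\mathrm{poly}(L)}$ so small that a factor $3+\varepsilon/2$ for the new costs gives $3+\varepsilon$ for the original ones, after solving the linear program for the chosen F. The same holds with 1 in place of 3.

Define the metric

$$d(u,v)=c_u+t_{uv}+c_v\qquad(u\ne v).\tag{2.1}$$

Balls $B(c,R)$ are closed and centred at points of V, so there are at most $N^2$ different balls.

**Definition 2.1.** For a vector z indexed by points, $z(U)$ is its sum over U and $|z|$ is its $\ell_1$ norm. The unit vector at p is $[p]$. If z has sum zero, $\|z\|$ is the least cost of transporting its positive part to its negative part.

This is the Kantorovich–Rubinstein norm. On a set of diameter Δ it satisfies $\|z\|\le\Delta|z|/2$.

**Definition 2.2.** A *partial plan* on $U\subseteq V$ consists of a set $F\subseteq U$ of variants and a vector z on U. This vector equals $-b_j$ at users, lies in $[a_i^-,a_i]$ at existing centres and members of F, and vanishes at other variants. Its investment is $\sum e_iz_i+\sum_Fg_i$. Its cost with *portal* $p\in U$ is

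$$\|z-z(U)[p]\|+\sum_Fh_i .$$

Let $J(U,p,F,s,B)$ be the least investment of such a plan with $z(U)=s$ and cost at most B. This is the value of a linear program, and is infinite if no such plan exists.

For U = V and s = 0 we recover the investment and the cost of the model.

**Lemma 2.1.** *Suppose the model is feasible. From a list of $f\cdot\mathrm{poly}(L)$ numbers one can guess θ with the following property. Some feasible plan $(F^*,z^*)$, of cost at most 1+η times the optimum, has all its sums $z^*(U)$ in*

$$\Gamma=\{(1-\theta)u+\theta v:\ u,v\in\mathbb Z,\ |u|,|v|\le Q\}.$$

*Proof.* Fix an optimal F. The polytope (1.2) is integral, and (1.3) is a single inequality. Some optimum therefore has the form $(1-\theta_0)x'+\theta_0x''$, where $x',x''$ are integer vertices and $x''$ needs no more investment than $x'$. We may assume $2^{-\mathrm{poly}(L)}\le\theta_0\le1$, taking $x'=x''$ if the optimum is a vertex.

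Round $\theta_0$ up to a power θ of $(1+\eta)^{-1}$. The investment does not increase, and the cost increases by a factor of at most 1+η. ∎

We fix this comparison plan. Let $J^*(U)$ and $C^*(U,p)$ be the investment and the cost of its restriction to U.

Colour the sites independently and uniformly with r colours, and give each variant the colour of its site. With probability at least $\exp(-r)$ the members of $F^*$ have different colours. We assume this event, and consider only sets F whose members have different colours. Such a set never uses a site twice.

**Definition 2.3.** A set $F\subseteq U$ is an *α-representative* of (U,p) if it has the same colours as $F^*\cap U$ and

$$J\bigl(U,p,F,z^*(U),\alpha C^*(U,p)\bigr)\le J^*(U).$$

A ball $U=B(c,R)$ is *proper* if $F^*\cap U\subseteq B(c,R/2)$.

**Lemma 2.2.** *Let y have sum zero. Fix an optimal transport for y, and let Φ(Y) be the amount crossing the boundary of Y. Let the balls $B(c,\Lambda\rho)$, $c\in C$, be disjoint. Then some $\tau\in[4\rho,\Lambda\rho]$ satisfies*

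$$\tau\sum_{c\in C}\Phi(B(c,\tau))\le\eta\|y\|.\tag{2.2}$$

*Take any of these balls $U_i=B(c_i,\tau)$ and any $p_i\in U_i$, and put $y_i=y|_{U_i}-y(U_i)[p_i]$. Then $|y(U_i)|\le\Phi(U_i)$ and*

$$\sum_i\|y_i\|+\Bigl\|y-\sum_iy_i\Bigr\|\le(1+4\eta)\|y\|.\tag{2.3}$$

*Proof.* A route uv can cross the boundaries of balls around at most two points c. For each, it does so on a set of radii of measure at most $d(u,v)$. Hence $\int_{4\rho}^{\Lambda\rho}\sum_c\Phi(B(c,\tau))\,d\tau\le2\|y\|$. Since $\ln(\Lambda/4)\ge2/\eta$, inequality (2.2) holds for some τ.

Now make every crossing route pass through the portal of the ball concerned. Each crossing adds at most 4τ per unit. The resulting pieces transport the vectors in (2.3). ∎

We next isolate the problem that remains after cutting. Consider a finite metric space of diameter at most 1. Each point v has an interval $[l_v,u_v]$ and a rate $e_v$. A vector z is *admissible* if $l\le z\le u$.

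There are also $k\le r$ lists of *options* (p,s,J). An option supplies the amount s at the point p and needs the investment J. The amount s may be negative. A *choice* ω takes one option $(p_i,s_i,J_i)$ from each list. We put $\sigma(\omega)=\sum s_i[p_i]$ and $J(\omega)=\sum J_i$.

**Theorem 2.1 (fundamental).** *Let a finite set Γ′ and a number $0<\delta\le1$ be given. Suppose that an unknown choice $\omega^*$ and an unknown admissible vector $\bar z$ satisfy these conditions:*

- *$\bar z+\sigma(\omega^*)$ has sum zero and norm $w\le1$;*
- *$\sum|s_i^*|\le1$;*
- *every subset sum of the $s_i^*$ belongs to Γ′.*

*In time $f(r,\delta)$ times a polynomial in the input length, one can produce a list of choices. With probability at least 1/2, it contains a choice ω for which some admissible z, with $z+\sigma(\omega)$ of sum zero, satisfies*

$$e\cdot z+J(\omega)\le e\cdot\bar z+J(\omega^*),\qquad\|z+\sigma(\omega)\|\le3w+14\delta.\tag{2.4}$$

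*Proof.* Write $\sigma^*=\sigma(\omega^*)$. Guess $S=\sum s_i^*\in\Gamma'$ and fix any point o. Let $\mathcal Z$ be the set of admissible vectors with sum −S.

*Step 1: creating a margin of investment.* For μ > 0, compute a minimizer $z^0(\mu)$ of $e\cdot z+\mu\|z+S[o]\|$ on $\mathcal Z$. We claim that some minimizer $y(\mu)$ of $e\cdot z+\mu\|z+\sigma^*\|$ on $\mathcal Z$ satisfies

$$|y(\mu)-z^0(\mu)|\le|\sigma^*-S[o]|\le2.$$

Both problems are minimum-cost flow problems in one network, in which an extra node sends $z_v$ to each v. Decompose the difference of two optimal flows conformally into cycles and simple paths. Each cycle can be transferred from one flow to the other, so it has zero cost and may be omitted. The paths have total value $|\sigma^*-S[o]|/2$, and each changes at most two coordinates of z. This proves the claim.

Put $W(\mu)=\|y(\mu)+\sigma^*\|$. Comparison with $\bar z$ gives

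$$e\cdot y(\mu)-e\cdot\bar z\le\mu\,(w-W(\mu)).\tag{2.5}$$

Fill the intervals in order of increasing rate until the sum −S is reached, and let π be the rate at which this stops. For either minimizer, $z_v>l_v$ and $z_{v'}<u_{v'}$ imply $e_v-e_{v'}\le\mu$. Hence both minimizers equal $u_v$ where $e_v<\pi-\mu$, and $l_v$ where $e_v>\pi+\mu$.

Take a geometric grid of values μ with ratio $1+\delta/2$. Make its largest value so large that (2.5) forces $W\le w+\delta$. Make its smallest value less than half of every nonzero difference of rates. There are two cases.

(a) If $W(\mu)\le w+\delta$ at the smallest μ, take this μ and put $y=y(\mu)$, $z^0=z^0(\mu)$.

(b) Otherwise there are consecutive values μ and $\mu'=(1+\delta/2)\mu$ with $W(\mu')\le w+\delta<W(\mu)$. Let $\lambda\le1$ be the largest power of $(1+\delta/4)^{-1}$ for which

$$\overline W=(1-\lambda)W(\mu')+\lambda W(\mu)\le w+3\delta .$$

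Then $\overline W\ge w+\delta$ and $\lambda\ge\delta/W(\mu)$. Form y and $z^0$ from their values at μ′ and μ with the same weights. By (2.5),

$$e\cdot y-e\cdot\bar z\le\mu(w-\overline W)+\mu\delta/2\le-\mu\delta/2 .$$

We guess μ and λ, which have $f\cdot\mathrm{poly}$ possibilities, and so know $z^0$. The vector y is used only in the analysis. In both cases y and $z^0$ agree outside $M=\{v:|e_v-\pi|\le2\mu\}$, and

$$|y-z^0|\le2,\qquad\|y+\sigma^*\|\le w+3\delta,\qquad\|z^0+S[o]\|\le6.\tag{2.6}$$

Moreover, for every $z\in\mathcal Z$ that agrees with y outside M,

$$e\cdot z\le e\cdot y+\mu\delta/2\quad\Longrightarrow\quad e\cdot z\le e\cdot\bar z.\tag{2.7}$$

In case (a) this holds because all rates in M equal π, so that z minimizes investment on $\mathcal Z$.

*Step 2: reference points.* Take an optimal transport for $z^0+S[o]$. If its cost is positive, sample $\lceil(6r/\delta)\ln2r\rceil$ of its routes independently, with probabilities proportional to their costs. Let A consist of o and the ends of the sampled routes. Put

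$$G_i=\{v:\ d(p_i^*,v)<d(p_i^*,A)\}.$$

With probability at least 1/2, for every i the routes with an end in $G_i$ cost at most δ/r in total. To see this, order the routes by the distance from $p_i^*$ to their nearer end. The shortest initial segment costing more than δ/r, if there is one, escapes the sample with probability at most 1/(2r).

Let ν be the vector transported by the routes with an end in $\bigcup G_i$. Then $\|\nu\|\le\delta$, and $\nu=z^0$ on $\bigcup G_i$.

Consider the transportation problem with supplies $y-\nu$ at the points and $s_i^*$ at k separate *terminals* located at $p_i^*$. It has an optimal solution supported on a forest, of cost at most $w+4\delta$. Call a route between terminal i and a point v *near* if $v\in G_i$, and *far* otherwise. The routes meeting terminals carry at most one unit in total.

*Step 3: dividing capacity into lots.* Choose ζ with $1/\zeta=\lceil100/\delta\rceil$. Give each $v\in M$ a divisible *downward stock* $\min(2,z^0_v-l_v)$ and an *upward stock* $\min(2,u_v-z^0_v)$. Consuming stock lowers or raises the coordinate $z^0_v$ accordingly.

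Passing from $z^0$ to y consumes at most two units. On $G_i$ we have $y-\nu=y-z^0$, so each near route accounts for its own portion of this consumption. Call the remaining consumed stock *reserved*.

Divide the rates in M into intervals of length μζ. A *type* of stock is a direction together with such an interval. There are at most $n_1=10/\zeta$ types. Put $\gamma=\zeta^2/(rn_1)$.

For each type, repeatedly find a ball of least radius containing at least γ of uncut stock, and cut from it a *lot* of size γ. Call this radius the radius of the lot. Successive radii do not decrease. Consequently, in any ball of radius R, less than γ of the stock of one type lies outside lots of radius at most R.

Apply this observation around every $p_i^*$, with $R=\zeta,2\zeta,\dots,1$. Let $D(p,\kappa)$ be the greatest distance from p to a point of the lot κ. Apart from a total amount $rn_1\gamma/\zeta=\zeta$, the stock used by a near route of length ℓ at terminal i lies in a lot with

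$$D(p_i^*,\kappa)\le3\ell+2\zeta .$$

Discard the exceptional amount. Discard also the near-route stock in lots whose unreserved part is smaller than ζγ. There are at most 4/γ such lots, so this loses at most 4ζ.

Let $m_{i\kappa}$ be the amount that terminal i now takes from lot κ. Keep its total for each type fixed, and restrict the remaining lots to their unreserved parts. Replace m by a basic solution of these constraints minimizing $\sum m_{i\kappa}D(p_i^*,\kappa)$.

At most $rn_1$ lots are then used without being exhausted, and at most $1/(\zeta\gamma)$ are exhausted. So at most $n_2=rn_1+1/(\zeta\gamma)$ lots are used. Call them *essential*.

Round every $m_{i\kappa}$ down to a multiple of $\gamma'=\zeta/(rn_2)$. Altogether at most 6ζ has been discarded. If $w_{\rm near}$ is the original cost of the near routes, then

$$\sum m_{i\kappa}D(p_i^*,\kappa)\le3w_{\rm near}+2\zeta.\tag{2.8}$$

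The algorithm knows the lots, but does not know m. It gives each lot, independently, a vector of k *quotas*. With probability 1−ζ this vector is zero. Otherwise it is uniform among the vectors of nonnegative multiples of γ′ with sum at most γ.

With probability at least 1/f, every essential lot receives the quotas $(m_{i\kappa})_i$. Given this, with probability at least 1/2 the other lots with nonzero quotas contain at most 4ζ of reserved stock. Assume both events.

*Step 4: making the choice.* Guess the following, which have f possibilities in all:

- each $s_i^*$, to within ζ/r;
- a point $o_i\in A$ nearest to $p_i^*$, and its distance rounded up to a multiple of ζ;
- the total of $m_{i\kappa}$ over each type;
- each $\sum_\kappa m_{i\kappa}D(p_i^*,\kappa)$, rounded up to a multiple $H_i$ of ζ/r;
- the forest of routes between terminals, with their lengths rounded up to multiples of ζ.

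Retain an option (p,s,J) of list i if it passes three tests. First, s is within ζ/r of the guessed amount. Second, $d(p,o_i)$ obeys the guessed bound. Third, the guessed totals can be drawn within the i-th quotas at cost at most $H_i$, where a unit from κ costs $D(p,\kappa)$. The options of $\omega^*$ pass all three.

Among retained options, minimize $J(\omega)$ subject to $\sum s_i=S$ and the length bounds on the forest, allowing only partial sums in Γ′. This is a dynamic program on the forest. Its state records the option at the current vertex and the sum over the part already processed. The choice $\omega^*$ is a candidate, so the result satisfies $J(\omega)\le J(\omega^*)$.

*Step 5: verification.* Release the reserved stock in the nonessential lots with nonzero quotas. Starting from $z^0$, consume the other reserved stock and all the stock drawn by the chosen options. No lot is overdrawn, so the resulting vector is admissible.

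Its consumption can be matched with that of y, type by type, except for an amount at most 10ζ. Its sum is therefore within 10ζ of −S. Move some coordinates towards y, by at most 10ζ in total, to obtain $z\in\mathcal Z$.

Since z and y have equal sums, we may subtract π from all rates when comparing their investments. At most one unit has changed place within its type, which costs at most μζ. The other changes amount to at most 20ζ, at no more than 2μ per unit. Thus $e\cdot(z-y)\le41\mu\zeta\le\mu\delta/2$. Now (2.7) gives the first inequality of (2.4).

For the second, modify the transport of Step 2.

- Routes between ordinary points are kept.
- Routes between terminals follow the terminals to their new positions, and lengthen by at most ζ.
- A far route of length ℓ has $d(p_i^*,o_i)\le\ell$. Its new length is at most $d(p_i,o_i)+d(o_i,p_i^*)+\ell\le3\ell+\zeta$.
- Near routes are replaced by routes to the stock drawn. By (2.8) these cost at most $3w_{\rm near}+3\zeta$.

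The total is at most $3(w+4\delta)+4\zeta$. The vector so transported differs from $z+\sigma(\omega)-\nu$ by at most $(6+2+4+10)\zeta$ in $\ell_1$. These four terms come from discarding, the changes of $s_i$, releasing, and the final adjustment. Hence

$$\|z+\sigma(\omega)\|\le3w+12\delta+4\zeta+11\zeta+\delta\le3w+14\delta .$$

The random events hold together with probability at least 1/f. Repetition raises this to 1/2. ∎

**Lemma 2.3.** *Suppose the space in Theorem 2.1 has a metric of the form (2.1), where t has doubling dimension at most a constant. Suppose also that the points $p_i^*$ are distinct and that $\bar z$ vanishes at them. Then (2.4) holds with w in place of 3w.*

*Proof.* A δ-net for t has f points. Guess S, and guess for each i a net point within δ of $p_i^*$, the cost $c_{p_i^*}$ rounded up to a multiple of δ, and $s_i^*$ to within δ/r. Among options obeying these guesses, minimize $J(\omega)$ subject to $\sum s_i=S$, as in Step 4.

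Take $z=\bar z$. Moving a terminal lengthens each of its routes by at most 3δ. Correcting the amounts costs at most δ. ∎

We can now describe the algorithm. Fix a grid of cost bounds $\xi(1+\eta)^j$, extending beyond $10(2Q\max d+\sum h_i)$. At stage $q=1,\dots,r$ we construct a family $\mathcal F_q$ of sets of q variants.

Each stage first *proposes* sets and then *prunes* them. For every ball U, portal $p\in U$, colour set T, amount $s\in\Gamma$ and grid value B, pruning keeps one proposed set $F\subseteq U$ with colours T that minimizes $J(U,p,F,s,B)$. All proposals of the stage compete, whichever ball produced them.

At stage 1 all single variants are proposed. For q ≥ 2, put $K=4\Lambda(10\Lambda)^{r^2+r}$ and guess:

- a ball U, a portal $p\in U$, an amount $s\in\Gamma$ and a grid value β;
- a nonzero distance D occurring in V, with $\operatorname{diam}U\le\Delta:=4\Lambda D$;
- a radius $\rho=\rho_j:=D(10\Lambda)^{-j}$, with $1\le j\le r^2+r$;
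- k ≥ 2 disjoint nonempty colour sets $T_1,\dots,T_k$, containing q colours in all;
- bounds $B_1,\dots,B_k\le9\beta$ that are multiples of $\eta\beta/r$.

Then repeat the following experiment $fN^2$ times.

1. Order V at random. Call c a *nucleus* if it comes first in $B(c,3\Lambda\rho)$. The balls of radius Λρ around the nuclei are disjoint.
2. Guess $\tau\in[4\rho,\Lambda\rho]$. It suffices to try 4ρ and the distances occurring in V.
3. Label independently each ball $B(c,\tau)\subseteq U$ around a nucleus. With probability $1-1/K$ its label is 0, and otherwise it is uniform in $\{1,\dots,k\}$. For i ≥ 1, let $Y_i$ be the union of the balls labelled i.
4. Form list i from all previously kept sets $F\subseteq Y_i$ with colours $T_i$, all $s'\in\Gamma$ and all portals $p'\in Y_i$. If $p\in Y_i$, allow only $p'=p$. The corresponding option, included when its investment is finite, is
$$\bigl(p',\ s'-s\mathbf 1_{p\in Y_i},\ J(Y_i,p',F,s',B_i)\bigr).$$
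5. Give the users and existing centres of $U\setminus\bigcup Y_i$ their usual intervals. Give all other points of U the interval {0}. If $p\notin\bigcup Y_i$, shift its interval by −s.
6. Apply Theorem 2.1, or Lemma 2.3, with $\Gamma'=\Gamma\cup(\Gamma-s)$ and $\delta=\eta/(14K)$. Measure lengths in units of Δ and amounts in units of $K\beta/\Delta$. For each choice returned, propose the union of its k sets.

Finally, solve (1.2)–(1.4) for every $F\in\mathcal F_r$ and return the best plan.

**Theorem 2.2.** *Let the model (1.1)–(1.4) be feasible, with metric t and integer demands and output bounds. In time $f(r,\varepsilon)(Q+L)^{O(1)}$ one can find, with probability at least 1/2, a plan that satisfies every constraint and costs at most 3+ε times the optimum. If t has bounded doubling dimension, as in the Euclidean plane, the factor is 1+ε.*

*Proof.* Let $\alpha_0=3$, or $\alpha_0=1$ in the doubling case, and put $\alpha_q=\alpha_0\exp(17\eta q)\le4$. We show by induction that, if the experiments succeed, $\mathcal F_q$ contains an $\alpha_q$-representative of (U,p) whenever U is proper, $p\in U$ and $|F^*\cap U|=q$.

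Pruning loses a factor of at most 1+η. This settles q = 1. Let q ≥ 2, and put

$$\alpha=\alpha_{q-1},\qquad C=C^*(U,p),\qquad y=z^*|_U-z^*(U)[p].$$

Write $U=B(c,R)$, and let D be the diameter of $F^*\cap U$, so that $0<D\le R$.

*Case 1: $R\le2\Lambda D$.* At most $r^2$ of the intervals $(\rho_j,\rho_{j-1}]$ contain a distance between two members of $F^*\cap U$. Also, by telescoping,

$$\prod_j\ \prod_{v\in F^*\cap U}\frac{|B(v,\rho_{j-1})|}{|B(v,\rho_j)|}\le N^r.$$

Hence some j has no such distance in its interval and has inner product at most N. Take $\rho=\rho_j$. The set $F^*\cap U$ splits into k ≥ 2 groups, each of diameter at most ρ, at mutual distances greater than 10Λρ.

Choose $v_i$ in group i. The balls $B(v_i,4\Lambda\rho)$ are disjoint. So with probability at least 1/N, the first point of each lies in $B(v_i,\rho)$. These first points are nuclei.

Take τ from Lemma 2.2, applied to y and all the nuclei. Let $U_i$ be the ball of radius τ around the nucleus of group i. It lies within 2Λρ ≤ D/5 of $v_i$, so $U_i\subseteq U$. It is proper, and the members of $F^*$ in it are exactly group i. Since Δ ≤ Kτ, inequality (2.2) gives

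$$\Delta\sum_{\text{all nuclei}}\Phi\le K\eta\|y\|.\tag{2.9}$$

With probability at least 1/f, each $U_i$ gets label i, and any other ball containing p gets label 0. Call the remaining balls with nonzero labels *idle*. They contain no member of $F^*$. By (2.9), with conditional probability at least 1/2,

$$\Delta\sum_{\rm idle}\Phi\le2\eta\|y\|.\tag{2.10}$$

Choose $p_i\in U_i$, taking $p_i=p$ if $p\in U_i$. Define $y_i$ as in Lemma 2.2, and put

$$y_i'=y|_{Y_i\setminus U_i}-y(Y_i\setminus U_i)[p_i],\qquad w=\Bigl\|y-\sum_i(y_i+y_i')\Bigr\|.$$

Apply (2.3) to all balls with nonzero labels, and move the net amount of each idle ball to its $p_i$. The moves add at most $2\Delta\sum_{\rm idle}\Phi$. Including the fixed costs, we obtain

$$\sum_iC^*(U_i,p_i)+\sum_i\|y_i'\|+w\le(1+8\eta)C.\tag{2.11}$$

Consider the guesses $s=z^*(U)$ and $C\le\beta\le2C$, with $T_i$ the colours of group i. Let $B_i$ be $\alpha C^*(U_i,p_i)+\|y_i'\|$, rounded up to a multiple of $\eta\beta/r$.

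By induction, an α-representative of $(U_i,p_i)$ has been kept. Combine its plan with $z^*$ on the idle balls. This shows that list i contains an option at $p_i$ with amount $y(Y_i)$ and investment at most $J^*(Y_i)$.

Let $\omega^*$ consist of these options, and let $\bar z$ be y outside $\bigcup Y_i$ and zero inside. By (2.9), the absolute amounts total at most $K\beta/\Delta$. By (2.11), $w\le K\beta$. The subset sums lie in Γ′ by Lemma 2.1. So the hypotheses of Theorem 2.1 hold in the chosen units, as do those of Lemma 2.3 in the doubling case.

Join the partial plans of the resulting choice with the vector z of (2.4), undoing any shift at p. This gives a partial plan on U with total s, the correct colours, and investment at most $J^*(U)$. Its cost is at most

$$\sum_iB_i+\alpha_0w+\eta\beta\ \le\ \alpha(1+8\eta)C+2\eta\beta\ \le\ \alpha(1+12\eta)C .$$

The factor $\alpha_0$ multiplies only w, so it does not accumulate from stage to stage. Thus an $\alpha(1+12\eta)$-representative is proposed.

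*Case 2: $R>2\Lambda D$.* Apply Lemma 2.2 with ρ = D and a single centre in $F^*\cap U$. It gives a proper ball $U'\subseteq U$ that contains all of $F^*\cap U$ and falls under Case 1. Give U′ a portal, taking p if $p\in U'$.

Combine the representative proposed for U′ with $z^*$ on $U\setminus U'$. By (2.3), it is an $\alpha(1+12\eta)(1+4\eta)$-representative of (U,p).

In both cases pruning leaves an $\alpha_q$-representative, which completes the induction.

One experiment succeeds with probability at least $1/(fN)$, and there are at most $N^3$ pairs (U,p). The repetitions therefore make all of them succeed with probability at least 1/2. Repeating the colouring $O(\exp r)$ times gives overall probability at least 1/2.

The ball V is proper. By Lemma 2.1 the final factor is at most $(1+\eta)\alpha_r\le\alpha_0+\varepsilon/2$, which gives $\alpha_0+\varepsilon$ for the original costs.

Finally, $|\Gamma|\le(2Q+1)^2$. Every family, list and enumeration has size $f\cdot(Q+L)^{O(1)}$. Only sets of variants pass between stages, so all the linear programs have length within the same bound. ∎

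**Corollary 2.1.** *Metric k-median with unit demands, arbitrary integer hard capacities and at most m outliers has a randomized (3+ε)-approximation in time $f(k,\varepsilon)L^{O(1)}$, for every m. Lower bounds on the loads of open facilities may also be imposed.*

*Proof.* Place at each user an existing centre with capacity 1, production cost 0 and $e_i=1$. Give the facilities zero production cost and investment, put I = m, and try each r ≤ k.

By the triangle inequality, each existing centre may be assumed to serve its own user. Its output is then the fraction of that user left out. For fixed F this is a minimum-cost flow problem with an extra free source of capacity m, so it has an integer optimum. Here Q is the number of users. ∎

The power of Q in Theorem 2.2 cannot be replaced by a power of log Q.

**Theorem 2.3.** *With numbers written in binary, deciding the feasibility of Altăr's model is W[1]-hard with parameter r, even with one user and no existing centres.*

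*Proof.* It is W[1]-hard to decide whether exactly r of the positive integers $a_1,\dots,a_p$ have sum b (12). We may assume b ≥ r. Take p sites with capacities $a_i$ and rates $e_i=1-1/a_i$, demand b, and fund I = b − r.

The investment equals $b-\sum X_i/a_i$. It is at most b − r exactly when all r chosen plants work at full capacity. ∎

## 3. NUMERICAL EXAMPLE

The following example shows what exact observance of the fund demands of an algorithm.

Two users need 100 tons each, and transport between them costs 1,000 per ton. Site A lies at the first user and site B at the second. We take r = 2 and I = 3,990. Production costs 1 per ton everywhere, and there are no fixed charges or minimum outputs.

*Table 1*

| Centre | Capacity | Investment per ton |
|---|---|---|
| Variant A₁ | 100 | 20 |
| Variant A₂ | 99 | 18 |
| Variant B₁ | 100 | 20 |
| Variant B₂ | 101 | 21 |
| Expansion at the first user | 1 | 369 |

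*Table 2*

| Choice | A₁B₁ | A₁B₂ | A₂B₁ | A₂B₂ |
|---|---|---|---|---|
| Least investment | 4,000 | 4,100 | 4,151 | 3,903 |

The largest variants, A₁B₂, are infeasible. So are the variants with the smallest specific investments, A₂B₁. Only A₂B₂ fits the fund.

If the expansion then supplies θ tons, the least cost is 1,200 − 1,000θ, with investment 3,903 + 348θ. The optimum has θ = 1/4 and cost 950. It is a mixture of two integer plans, as in Lemma 2.1. The two locations have net supplies −3/4 and +3/4. These are the amounts that Step 4 of Theorem 2.1 must balance exactly.

If the fund could be exceeded by 10, about a quarter of one per cent, the choice A₁B₁ would cost only 200. A method that tolerates even this small excess may therefore choose plants for which no feasible plan exists.

## UN ALGORITHME DE LOCALISATION RESPECTANT LE FONDS D'INVESTISSEMENT

Pour des coûts de transport métriques et des capacités et demandes entières, un algorithme probabiliste choisit r usines sans dépasser les capacités ni le fonds. Avec une probabilité d'au moins 1/2, le coût est au plus 3+ε fois l'optimum, et 1+ε fois dans le plan. Le temps de calcul est f(r,ε) fois un polynôme en la taille des données et la demande totale.

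## АЛГОРИТМ РАЗМЕЩЕНИЯ ПРЕДПРИЯТИЙ БЕЗ ПРЕВЫШЕНИЯ ФОНДА КАПИТАЛЬНЫХ ВЛОЖЕНИЙ

При метрических транспортных затратах и целочисленных мощностях и спросе вероятностный алгоритм выбирает r предприятий, точно соблюдая все ограничения. С вероятностью не менее 1/2 затраты превышают оптимум не более чем в 3+ε раза, а на плоскости — в 1+ε раза. Время работы ограничено произведением f(r,ε) и многочлена от длины входа и суммарного спроса.
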